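\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}{Remark}[section]
\newcommand{\ve}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H^{n-1}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\osc}{osc}

\begin{document}
\title{Lower bounds and sharp rates for the regularization of $p$-Laplacian elliptic equations in optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\footnotesize {\bf Abstract.} Optimality conditions for the singular $p$-Laplacian, $1<p<2$, are usually derived by replacing $|\nabla y|^{p-2}$ with $(\ve^2+|\nabla y|^2)^{(p-2)/2}$. We study the resulting $L^2$ error of the state, in the worst case over bounded sources, on bounded $C^{1,1}$ domains of $\R^n$, $n\ge2$. Put $p_0=\frac{2n}{2n-1}$ and $\theta=\max\{\frac p2,\,1-(n-1)(p-1)\}$. Sources built around a space-filling curve produce an error of at least $c\ve^\theta$, with a logarithmic loss if $p=p_0$. The order $\ve^\theta$ is exact if $p>p_0$, and also if $p<p_0$ and $n\le3$. First-order convergence fails even for sources with any prescribed finite number of bounded derivatives. As an application, the penalization and the regularization used by Lou and Luan for multisolution control problems can be removed in a single limit. In the ranges where the order is exact, we find the exact condition on the two parameters for this scheme to be consistent.
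\end{quote}

\section{Introduction}

Two devices are common in the optimal control of elliptic equations. If a control may have several states, the equation is penalized; see Lions \cite{Lions} and Bonnans and Casas \cite{BC}. If the operator is singular, it is regularized; see Casas and Fern\'andez \cite{CF}. Lou and Luan \cite{LL} combine the two to prove a maximum principle for $-\Delta_py=f(y)+u$, $1<p<2$, with nonmonotone $f$. They first remove the regularization parameter $\ve$ and then let the penalty parameter $m$ grow. In \cite[Remark 3.1]{LL} they leave open whether one may take $\ve=1/m$, since the convergence of the optimal controls is then unclear.

The penalty multiplies the squared $L^2$ error of the state by $m$. One is thus led to ask how large this error can be when the source is an arbitrary bounded function, as a control is. In one dimension it is $O(\ve)$. In general, the energy method gives $O(\ve^{p/2})$. For estimates of this kind see Hirn \cite{Hirn} and, for a truncated coefficient, Diening, Fornasier and Wank \cite[Corollary 3.13]{DFW}. The latter authors observe that their energy estimate is attained by the zero source. For that source, however, the state has no error at all. We know of no earlier worst-case lower bound for the state beyond first order.

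In this paper we show that the state inherits the full energy error when $p>p_0=\frac{2n}{2n-1}$, even in $L^1$. For $p<p_0$ a second exponent appears, and we prove that it is exact for $n=2,3$ by a new upper bound. In the plane, the worst-case error has order
\[
\ve^{2-p}\quad\text{for }1<p<\tfrac43,\qquad\qquad \ve^{p/2}\quad\text{for }\tfrac43<p<2 .
\]

The examples can be described in electrical terms. The operator conducts well where the gradient is small and poorly where it is large. We construct a state that is flat along a channel of width $\delta$ and length about $\delta^{1-n}$, and whose gradient elsewhere insulates the channel. A weak current is sent along the channel. Regularization changes the slope of the state there by about $\ve$, so the total error is about $\ve\delta^{1-n}$. The channel follows Hilbert's curve, which keeps the leakage small.

The geometry is related to Osgood's arc of positive area \cite{Osgood} and to Whitney's nonconstant function on a critical arc \cite{Whitney}. The colouring argument in Lemma \ref{wall} is borrowed from Donaldson \cite{Donaldson}. The upper bound counts near-critical values, in the spirit of Yomdin \cite{Yomdin}.

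Section 2 contains the statements. Section 3 gives the upper bounds. The examples are constructed in Section 4, and the lower bounds are proved in Section 5. Section 6 treats the control problem.

\section{Formulation of the problems and the main results}

Throughout, $1<p<2$, $p'=p/(p-1)$, and $\Omega\subset\R^n$, $n\ge2$, is a bounded $C^{1,1}$ domain. Put
\[
A_\ve(\xi)=(\ve^2+|\xi|^2)^{\frac{p-2}2}\xi,\qquad A=A_0,\qquad \Delta_py=\Div A(\nabla y).
\]
For $F\in L^\infty(\Omega)$ and $\ve\in[0,1]$, let $y^F_\ve\in W_0^{1,p}(\Omega)$ solve
\begin{equation}\label{state}
-\Div A_\ve(\nabla y)=F\quad\text{in }\Omega,
\end{equation}
and write $y^F=y^F_0$. The norm of $W^{s,\infty}$ is the largest $L^\infty$ norm of a derivative of order at most $s$. For an integer $s\ge0$, define
\[
p_s=\frac{2n+2s}{2n+s-1},\qquad
\theta_s=\max\Big\{\frac p2,\ 1-\frac{(n-1)(p-1)}{s+1}\Big\}<1,\qquad \theta=\theta_0 .
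\]
Thus $\theta_s=p/2$ exactly when $p\ge p_s$. Let $\omega_s(\ve)=\ve^{\theta_s}$ if $p\ne p_s$, and $\omega_s(\ve)=\ve^{\theta_s}|\log\ve|^{-n}$ if $p=p_s$.

\begin{Theorem}\label{lower}
Let $s\ge0$ be an integer.

{\rm(i)} There is $c>0$ such that for every sufficiently small $\ve>0$ there is a compactly supported $F$ with $\|F\|_{W^{s,\infty}(\Omega)}\le1$ and
\[
\|y_\ve^F-y^F\|_{L^1(\Omega)}\ge c\,\omega_s(\ve).
\]

{\rm(ii)} For any positive sequences $\ve_m\to0$ and $\eta_m\to0$ there is a single compactly supported $F$ with $\|F\|_{W^{s,\infty}(\Omega)}\le1$ and
\[
\limsup_{m\to\infty}\frac{\|y_{\ve_m}^F-y^F\|_{L^1(\Omega)}}{\eta_m\,\omega_s(\ve_m)}=\infty .
\]
\end{Theorem}

\begin{Theorem}\label{upper}
Let $\|F\|_{L^\infty}\le k_0$ and $0<\ve\le1$. With $C=C(n,p,\Omega,k_0)$,

{\rm(i)} $\|y^F_\ve-y^F\|_{H_0^1(\Omega)}\le C\ve^{p/2}$;

{\rm(ii)} $\|y^F_\ve-y^F\|_{L^\infty(\Omega)}\le C\ve^{1-(n-1)(p-1)}$ if $n\in\{2,3\}$.

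\noindent For fixed $F$, both bounds hold with $o(1)$ in place of $C$ as $\ve\to0$.
\end{Theorem}

Part (i) of Theorem \ref{upper} is the standard energy estimate. Consider the condition
\[
\text{(H)}\qquad\qquad p>p_0,\qquad\text{or}\qquad p<p_0\ \text{ and }\ n\le3 .
\]
Under (H), the two theorems give, for $1\le r\le2$ and small $\ve$,
\begin{equation}\label{sharp}
c\,\ve^\theta\le\sup_{\|F\|_{L^\infty}\le1}\|y_\ve^F-y^F\|_{L^r(\Omega)}\le C\ve^\theta .
\end{equation}
For a fixed source the error is $o(\ve^\theta)$, and no rate can be assigned to this $o(\cdot)$.

We turn to the control problem of \cite{LL}, with the following assumptions.

\smallskip
(S1) $\mathcal U$ is the set of measurable functions from $\Omega$ to $U=[a,b]$.

(S2) $f\in C^1(\R)$ and $|f(y)|\le C(1+|y|^{r-1})$ for some $1\le r<np/(n-p)$.

(S3) $f^0(x,y)$ is measurable in $x$ and $C^1$ in $y$. Both $f^0$ and $f^0_y$ are bounded on $\Omega\times[-k,k]$ for every $k$.

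(S4) $g(x,u)$ is bounded on $\Omega\times U$, measurable in $x$, and continuous and convex in $u$.

\smallskip\noindent
{\bf Problem (P).} Minimize $J(y,u)=\int_\Omega\big(f^0(x,y)+g(x,u)\big)dx$ over the pairs $(y,u)\in W_0^{1,p}(\Omega)\times\mathcal U$ with $-\Delta_py=f(y)+u$.

\smallskip
Let $(\bar y,\bar u)$ be an optimal pair; $\bar y$ is bounded by (S2). Let $\mathcal V=\{v:\|v-f(\bar y)\|_{L^\infty}\le1\}$. For $\tau\in(0,1)$, $\sigma\ge0$ and $m\ge1$, the functional of \cite{LL} on $\mathcal V\times\mathcal U$ is
\begin{align*}
J^{\sigma,\ve}_{\tau,m}(v,u)={}&J(y_\ve^{v+u},u)+m\|v-f(y_\ve^{v+u})\|_2^2+\tau\big(\|v-f(\bar y)\|_2^2+\|u-\bar u\|_2^2\big)\\
&+\sigma\big(\|v-\bar v_{\tau,m}\|_2^2+\|u-\bar u_{\tau,m}\|_2^2\big),
\end{align*}
where $(\bar v_{\tau,m},\bar u_{\tau,m})$ minimizes $J^{0,0}_{\tau,m}$. Minimizers exist by \cite[Section 3]{LL}. Fix $\tau$, $\sigma$ and a sequence $\ve_m\to0$ in $(0,1]$, and write $J_m=J_{\tau,m}^{\sigma,\ve_m}$. We call the scheme \emph{consistent} if $J_m(f(\bar y),\bar u)\to J(\bar y,\bar u)$. Put $\theta^*=\theta$ if $n\le3$ and $\theta^*=p/2$ if $n\ge4$. Under (H), $\theta^*=\theta$.

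\begin{Theorem}\label{control}
{\rm(i)} Assume {\rm(S1)--(S4)} and $\sup_m m\ve_m^{2\theta^*}<\infty$. Then the scheme is consistent. Any minimizers of $J_m$ converge to $(f(\bar y),\bar u)$ in $L^2\times L^2$, and their states converge to $\bar y$ in $C^1(\overline\Omega)$. This applies in particular to $\ve_m=1/m$.

{\rm(ii)} If $p\ne p_0$ and $\sup_m m\ve_m^{2\theta}=\infty$, there are data satisfying {\rm(S1)--(S4)} for which $J_m(f(\bar y),\bar u)$ is unbounded.

{\rm(iii)} Let $f=0$ and $\sigma=0$. Under {\rm(S1)--(S4)},
\[
|\inf J_m-J(\bar y,\bar u)|\le C(\ve_m^{\theta^*}+m^{-1}).
\]
If $p\neq p_0$ and $0<\eta_m\to0$, there are such data with $\inf J_m\le J(\bar y,\bar u)-\eta_m\ve_m^\theta$ for infinitely many $m$.
\end{Theorem}

\begin{Remark}\rm
Part (i) answers the question in \cite[Remark 3.1]{LL}. Under (H), the scheme is consistent for all data if and only if $m\ve_m^{2\theta}$ is bounded. Hence the choice $\ve_m=m^{-\beta}$ is consistent for all $n$, $p$ and data if and only if $\beta\ge1$.
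\end{Remark}

\begin{Remark}\rm
Take $f=f^0=0$, $U=[-1,1]$ and $g=|u-F(x)|^2$. Then $(0,F)$ is the only minimizer of every $J^{\sigma,\ve}_{\tau,m}$. So Theorem \ref{lower} also limits the speed of convergence of the optimal states in \cite[Proposition 4.2]{LL}.
\end{Remark}

\begin{Remark}\rm
Three points remain open. At $p=p_0$ our bounds differ by a logarithm. For $n\ge4$ and $p<p_0$ we only place the exponent in $[p/2,\theta]$. Finally, Theorem \ref{control}(ii) concerns consistency; we do not claim that the controls then fail to converge.
\end{Remark}

\section{Upper bounds for the approximation problems}

We begin with pointwise inequalities. For $\xi,\zeta\in\R^n$ put
\[
M=\ve+|\xi|,\qquad T=A_\ve(\xi+\zeta)-A_\ve(\xi),\qquad P=T\cdot\zeta,\qquad E=A(\xi)-A_\ve(\xi).
\]
It is standard (see \cite{DE}) that, uniformly in $\ve\ge0$,
\begin{equation}\label{mono}
P\asymp(M+|\zeta|)^{p-2}|\zeta|^2,\qquad |T|^2\le CM^{p-2}P .
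\end{equation}
Let $\ve>0$. Considering $|\xi|\le\ve$ and $|\xi|>\ve$ separately gives
\begin{equation}\label{res}
|E|\le C\ve^2M^{p-3}\chi_{\{\xi\ne0\}}.
\end{equation}
The function $t\mapsto(M+t)^{p-2}t$ increases and $\ve^2/M\le M$. Hence, for $K\ge1$,
\begin{equation}\label{large}
P\ge cK^{p-1}\ve^2M^{p-3}|\zeta|\qquad\text{if }|\zeta|\ge K\ve^2/M .
\end{equation}
Taking $K$ large, we obtain in all cases
\begin{equation}\label{young}
|E||\zeta|\le\tfrac14P+C\ve^4M^{p-4}\chi_{\{\xi\ne0\}}.
\end{equation}
Accordingly, for a $C^1$ function $w$ we set
\[
I_\ve(w)=\int_{\{\nabla w\ne0\}}\Big(\frac{\ve}{\ve+|\nabla w|}\Big)^{4-p}dx .
\]
Clearly $I_\ve(w)\le|\{\nabla w\neq0\}|$, and $I_\ve(w)\to0$ as $\ve\to0$ for fixed $w$.

Write $\Omega_r(x)=\Omega\cap B_r(x)$. There is $r_0>0$ such that, for $x\in\overline\Omega$ and $r\le r_0$, the set $\Omega_r(x)$ is star-shaped with respect to a ball of radius $cr$. The Poincar\'e and relative isoperimetric inequalities therefore hold on these sets with uniform constants. We use the following known results.

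\begin{Lemma}\label{known}
Let $\|F\|_{L^\infty}\le k_0$ and $y=y^F$. There are $\alpha\in(0,1)$ and $C$, depending only on $n,p,\Omega,k_0$, such that

{\rm(a)} $\|y^F_\ve\|_{C^{1,\alpha}(\overline\Omega)}\le C$ for $\ve\in[0,1]$;

{\rm(b)} for $x\in\overline\Omega$, $r\le r_0$ and $0<t\le1$,
\[
\osc_{\Omega_{tr}(x)}|\nabla y|^{p-1}\le Ct^\alpha\Big(\sup_{\Omega_r(x)}|\nabla y|^{p-1}+r\Big);
\]

{\rm(c)} $\|A(\nabla y)\|_{W^{1,2}(\Omega)}\le C$.
\end{Lemma}

Part (a) is due to Lieberman \cite{Lieberman}; it is \cite[Lemma 3.1]{LL}. Part (b) is the local interior and boundary $C^{1,\alpha}$ estimate, stated in \cite[Theorems 1.1 and 1.2]{Antonini}, applied to $(y(x+r\,\cdot)-y(x))/(rk)$ with $k=\sup_{\Omega_r(x)}|\nabla y|+r^{1/(p-1)}$. Part (c) is \cite[Theorem 2.4]{CM}.

In the rest of this section $y=y^F$ and $z=y_\ve^F-y$, and $M,T,P,E$ are evaluated at $\xi=\nabla y$, $\zeta=\nabla z$. Subtracting the equations gives
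\begin{equation}\label{diff}
\Div T=\Div E\quad\text{in }\Omega .
\end{equation}

\begin{proof}[Proof of Theorem \ref{upper}(i)]
Test \eqref{diff} with $z$. By \eqref{mono}, Lemma \ref{known}(a) and \eqref{young},
\[
c\|\nabla z\|_2^2\le\int_\Omega P\,dx\le C\ve^pI_\ve(y).
\]
This gives both the uniform bound and the $o(1)$ statement.
\end{proof}

For part (ii), put $H=\ve^{p-1}+|\nabla y|^{p-1}\asymp M^{p-1}$ and
\[
\rho(x)=\sup\Big\{r\le r_0:\ \sup_{\Omega_r(x)}H\le3\inf_{\Omega_r(x)}H\Big\}.
\]
This function is $1$-Lipschitz and has a positive lower bound for each $\ve>0$. Let $\mathcal G$ be $1$ plus the Hardy--Littlewood maximal function of $\chi_\Omega|\nabla H|$. It does not depend on $\ve$, and $\|\mathcal G\|_{L^2(\Omega)}\le C$ by Lemma \ref{known}(c).

\begin{Lemma}\label{scale}
We have $\ve^{p-1}/\rho\le C\mathcal G$. For fixed $F$, $\ve^{p-1}/\rho\to0$ a.e.\ as $\ve\to0$.
\end{Lemma}

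\begin{proof}
Fix $x\in\Omega$ with $\mathcal G(x)<\infty$. Let $r=\eta H(x)/\mathcal G(x)$ with $\eta$ small, so that $r\le r_0$, and let $w=|H-H(x)|/H(x)$. Summing Poincar\'e's inequality over the radii $2^{-k}r$ shows that the mean of $w$ over $\Omega_r(x)$ is at most $C\eta$.

For $x'\in\Omega_r(x)$ put $r'=(r-|x'-x|)/2$. Compare $w(x')$ with the mean of $w$ over $\Omega_{tr'}(x')$. Since $r\le H(x)$, Lemma \ref{known}(b) gives
\[
w(x')\le Ct^\alpha\Big(\sup_{\Omega_{r'}(x')}w+2\Big)+C\eta\Big(\frac r{tr'}\Big)^n.
\]
Let $w^*=\sup_{x'}(2r'/r)^nw(x')$. On $\Omega_{r'}(x')$ we have $w\le w^*(r/r')^n$, so
\[
w^*\le Ct^\alpha(2^nw^*+2)+C\eta(2/t)^n .
\]
Choosing first $t$ and then $\eta$ small yields $w^*\le2^{-n-1}$. Hence $w\le\frac12$ on $\Omega_{r/2}(x)$, and $\rho(x)\ge r/2$. This proves the first claim.

If $\nabla y(x)\neq0$, then $\rho(x)$ stays bounded below as $\ve\to0$. Suppose instead that $x$ is a density point of $\{\nabla y=0\}$ with $\mathcal G(x)<\infty$. The first claim, used for all small $\ve$, gives $\sup_{B_r(x)}|\nabla y|^{p-1}=O(r)$. Every point of $B_r(x)$ lies within $o(r)$ of a zero of $\nabla y$, so Lemma \ref{known}(b) improves $O(r)$ to $o(r)$. Therefore $\rho(x)/\ve^{p-1}\to\infty$.
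\end{proof}

\begin{Lemma}\label{levels}
In every dimension, $\|z\|_{L^\infty}\le C\ve\int_\Omega\rho^{1-n}dx$.
\end{Lemma}

\begin{proof}
By Vitali's lemma, finitely many sets $D_i=\Omega_{\rho_i/2}(x_i)$, $\rho_i=\rho(x_i)$, cover $\Omega$, with the balls $B_{\rho_i/10}(x_i)$ disjoint. As $\rho\asymp\rho_i$ on $D_i$, the overlap is bounded and
\begin{equation}\label{count}
\sum_i\rho_i\le C\int_\Omega\rho^{1-n}dx.
\end{equation}
On each $D_i$ the values of $M$ are comparable.

Let $\Sigma_t=\{z=t,\ \nabla z\ne0\}$. For a.e.\ $t\in z(\Omega)$, the coarea formula and the relative isoperimetric inequality show that $\Sigma_t$ agrees with $\{z=t\}$ up to an $\cH$-null set and that $0<\cH(\Sigma_t)<\infty$. Test \eqref{diff} with $\Theta(z)$, where $\Theta(0)=0$ and $\Theta'$ is the indicator of an interval. The coarea formula and \eqref{res} give, for a.e.\ $t$,
\begin{equation}\label{flux}
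\int_{\Sigma_t}\frac P{|\nabla z|}\,d\cH\le C\int_{\Sigma_t}\ve^2M^{p-3}d\cH .
\end{equation}
Call $t$ \emph{$i$-bad} if $\cH(\Sigma_t\cap D_i)>0$ and $|\nabla z|\le K\ve$ on at least half of $\Sigma_t\cap D_i$. If $t$ is not $i$-bad, \eqref{large} gives
\[
\int_{\Sigma_t\cap D_i}\frac P{|\nabla z|}\,d\cH\ge cK^{p-1}\int_{\Sigma_t\cap D_i}\ve^2M^{p-3}d\cH .
\]
Fix $K$ so large that the sum of these inequalities over all $i$ would contradict \eqref{flux}. Then a.e.\ $t\in z(\Omega)$ is $i$-bad for some $i$.

Let $v(t)=|D_i\cap\{z<t\}|$. At an $i$-bad level, $0<v(t)<|D_i|$. At almost every such level,
\[
v'(t)\ge\int_{\Sigma_t\cap D_i}\frac{d\cH}{|\nabla z|}\ge\frac{\cH(\Sigma_t\cap D_i)}{2K\ve}\ge\frac c\ve\min\{v(t),|D_i|-v(t)\}^{1-\frac1n}.
\]
Since $v$ is nondecreasing, the set of $i$-bad levels has measure at most
\[
C\ve\int_0^{|D_i|}\min\{v,|D_i|-v\}^{\frac1n-1}dv\le C\ve\rho_i .
\]
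Thus the interval $z(\Omega)$ has length at most $C\ve\sum_i\rho_i$. We conclude by \eqref{count}, as $z=0$ on $\partial\Omega$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}(ii)]
Lemma \ref{levels} reads
\[
\|z\|_{L^\infty}\le C\ve^{1-(n-1)(p-1)}\int_\Omega(\ve^{p-1}/\rho)^{n-1}dx .
\]
For $n\le3$ the integrand is at most $C\mathcal G^2$. Apply Lemma \ref{scale} and dominated convergence.
\end{proof}

\section{Construction of the sources}

Fix an integer $s\ge0$ and put
\[
\nu=\frac{s+1}{p-1}>1,\qquad\lambda=\nu(2-p).
\]
Then $\lambda<2n-2$ if $p>p_s$, $\lambda=2n-2$ if $p=p_s$, and $\lambda>2n-2$ if $p<p_s$.

The first lemma fills an arbitrary open set with an insulating state. Critical points cannot be avoided, but they can be kept apart and flattened.

\begin{Lemma}\label{wall}
Let $O\subset\R^n$ be open with diameter at most $1$, and let $d=\dist(\cdot,\R^n\setminus O)$. There are $\kappa\in(0,\frac1{10})$, a set $S\subset O$, and $Y\in C^1(\R^n)$ with $Y=0$ and $\nabla Y=0$ outside $O$, with the following properties. The balls $B^q=B_{\kappa d(q)}(q)$, $q\in S$, are disjoint. If $\varrho(x)=|x-q|$ in $B^q$ and $\varrho=d$ elsewhere, then
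\[
|\nabla Y|\ge c\varrho^\nu\ \text{ in }O,\qquad\|\Delta_pY\|_{W^{s,\infty}(\R^n)}\le\tfrac12 .
\]
The constants $\kappa$ and $c>0$ depend only on $n,p,s$.
\end{Lemma}

\begin{proof}
\emph{Step 1. A function with uniformly nondegenerate critical points.}
Cover $O$ by balls $B_{r_i}(x_i)$, $r_i=d(x_i)/10$, with the $B_{r_i/5}(x_i)$ disjoint. Each doubled ball meets boundedly many others, all of comparable radius. Colour the indices with $k=k(n)$ colours so that doubled balls of one colour are disjoint. Fix $\chi\in C_c^\infty(B_2)$ equal to $1$ near $\overline B_1$. For vectors $|\mathbf a_i|\le1$, set
\[
W(x)=\sum_ir_i^{\nu+1}\chi(\xi_i)\,\mathbf a_i\cdot\xi_i,\qquad\xi_i=\frac{x-x_i}{r_i}.
\]
For every choice of the vectors,
\begin{equation}\label{Wbound}
|D^lW|\le C_l\,d^{\nu+1-l}\quad\text{in }O,\qquad l\ge0.
\end{equation}
So the functions $W_i(\xi)=r_i^{-\nu-1}W(x_i+r_i\xi)$ lie in a fixed bounded set $\mathcal B\subset C^3(\overline B_2)$.

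Let $\underline s$ denote the least singular value of a matrix, and put $\mathcal T(w)=\min_{\overline B_1}(|\nabla w|+\underline s(D^2w))$. For $\eta>0$, the quantity $\max_{|\mathbf a|\le\eta}\mathcal T(w+\mathbf a\cdot\xi)$ is continuous in $w\in C^2(\overline B_2)$. It is positive, by Sard's theorem for the $C^1$ map $\nabla w$. As $\mathcal B$ is precompact in $C^2$, it has a lower bound $\eta'>0$ on $\mathcal B$.

Start with all $\mathbf a_i=0$, and treat the colours in turn. For each $i$ of colour $l$, choose $|\mathbf a_i|\le\eta_l$ with $\mathcal T(W_i)\ge\eta_l'$. Choices within one colour do not interact. Later colours change $\mathcal T(W_i)$ by at most $C\sum_{l'>l}\eta_{l'}$. We may thus take $\eta_1=1$ and $\eta_2,\dots,\eta_k$ successively so small that this change is at most $\eta_l'/2$. The result is
\begin{equation}\label{morse}
d^{-\nu}|\nabla W|+d^{1-\nu}\underline s(D^2W)\ge c_0>0\quad\text{in }O.
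\end{equation}

Let $S$ be the set of critical points of $W$ in $O$. By \eqref{Wbound}, \eqref{morse} and Taylor's formula, for small $\kappa$,
\[
|\nabla W(x)|\asymp d(q)^{\nu-1}|x-q|\qquad\text{for }q\in S,\ |x-q|<3\kappa d(q).
\]
In particular the balls $B^q$ are disjoint. Suppose $|\nabla W(x)|\le c_1d(x)^\nu$ with $c_1$ small. Then \eqref{Wbound}, \eqref{morse} and the inverse function theorem give a critical point $q$ within $Cc_1d(x)$ of $x$, so $x\in B^q$. Hence $|\nabla W|\ge c_1d^\nu$ in $O\setminus\bigcup_q B^q$.

\emph{Step 2. Flattening.}
Let $\gamma=(\nu+1)/2$. Choose a smooth $\psi:(0,1]\to(0,1]$ with $\psi'>0$, equal to $t^\gamma$ near $0$ and to $t$ near $1$. Put $\Psi(\xi)=\psi(|\xi|)\xi/|\xi|$ and $\Psi(0)=0$. With $r=\kappa d(q)$, define
\[
Y(q+r\xi)=W(q+r\Psi(\xi)),\qquad|\xi|<1 .
\]
Let $Y=W$ outside the balls $B^q$. The function $w(\xi)=r^{-\nu-1}W(q+r\xi)$ satisfies $|\nabla w|\asymp|\xi|$ and $|D^lw|\le C_l|\xi|^{2-l}$ for $l\ge1$. Also $|D^l\Psi|\le C_l|\xi|^{\gamma-l}$, and all singular values of $D\Psi$ are comparable to $|\xi|^{\gamma-1}$. The chain rule gives
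\[
|\nabla Y|\asymp\varrho^\nu,\qquad|D^lY|\le C_l\varrho^{\nu+1-l}\quad(l\ge1)\qquad\text{in }O\setminus S.
\]
Since $\nu(p-1)=s+1$, it follows that $|D^lA(\nabla Y)|\le C_l\varrho^{s+1-l}$ there.

Finally, $\varrho\le C\dist(\cdot,S\cup\partial O)$ and $|Y|\le Cd^{\nu+1}$. Hence $Y\in C^1(\R^n)$, and $A(\nabla Y)$ is bounded in $W^{s+1,\infty}(\R^n)$. Multiply $Y$ by a small constant.
\end{proof}

We now build the channel. Fix $R\le\frac12$, and let $\ell=R/(8\sqrt n)$ and $\mathcal Q=(-3\ell,3\ell)^n$, so that $\overline{\mathcal Q}\subset B_{R/2}$. For a large integer $N$ put $\delta=2^{-N}\ell/7$ and
\[
\Lambda=\begin{cases}1,&\lambda<2n-2,\\ N^{2n},&\lambda=2n-2,\\ \delta^{2n-2-\lambda},&\lambda>2n-2.\end{cases}
\]
Constants may depend on $R$, but not on $N$ or $\ve$.

\begin{Lemma}\label{channel}
There are a compact set $\Gamma\subset\mathcal Q$, a smooth vector field $j$ supported in $\Gamma$, a function $Y\in C^1(\R^n)$ and a Lipschitz function $\phi$, both vanishing outside $\mathcal Q$, such that, with $h=-\Div j$:

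{\rm(a)} $\nabla Y=0$ on $\Gamma$, $\|\Delta_pY\|_{W^{s,\infty}}\le\frac12$, and $I_\ve(Y)\le C(\ve^{1/\nu}/\delta)^{1/4}$ if $\ve^{1/\nu}\le\delta$;

{\rm(b)} $|j|\le C\delta^{1-n}$, $|D^lh|\le C_l\delta^{-l}$ for $l\ge0$, and $\int h\phi\,dx\ge\frac15$;

{\rm(c)} $\int(\ve+|\nabla Y|)^{p-2}|\nabla\phi|^2dx\le C(\ve^{p-2}\delta^{2n-2}+\Lambda)$ for $\ve>0$.
\end{Lemma}

\begin{proof}
\emph{Step 1. The curve.}
Let $L=2^{nN}$, and list $\{0,\dots,2^N-1\}^n$ in a Hilbert order $k_1,\dots,k_L$ (see \cite{AN}). We use two properties: consecutive points are lattice neighbours, and every dyadic block of side $2^l$ is listed consecutively.

We stretch the lattice so that large blocks are separated by wide gaps. For $0\le l<N$ put
\[
\gamma_l=\frac1{(l+1)^2}+\frac1{(N-l)^2}+\frac1N,\qquad G_l=\sum_{i=0}^l\lceil2^i\gamma_i\rceil .
\]
The integers $G_l$ increase, and $\sum_l2^{-l}G_l\le2\sum_i(\gamma_i+2^{-i})<14$. Define $X(0)=0$, and $X(k)-X(k-1)=G_l$ when $2^l$ is the largest power of $2$ dividing $k$. Then $X(2^N-1)\le7\cdot2^N$. Applying $X$ to each coordinate, set
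\[
V_i=\delta X(k_i)\in[0,\ell]^n\cap\delta\mathbb Z^n,\qquad e_i=[V_i,V_{i+1}],\qquad\Pi=\bigcup_{i<L}e_i .
\]
The $e_i$ are distinct edges of a rectangular grid, so $\Pi$ is a simple arc.

The distance between two edges of such a grid is attained at endpoints, as one sees coordinate by coordinate. Vertices from different dyadic blocks of side $2^l$ are at least $\delta G_l$ apart. Hence $\dist(e_i,e_{i'})<\delta G_l$ implies $|i-i'|\le2^{nl}$. For $t\ge\delta$, let $l=l(t)$ be the least index with $t<\delta G_l$, or $l=N$ if there is none. With $\mu(t)=2^{n(l-N)}$ we have
\begin{equation}\label{mod}
\dist(e_i,e_{i'})\le t\quad\Longrightarrow\quad|i-i'|\le L\mu(t).
\end{equation}
We claim that
\begin{equation}\label{mu}
\mu(t)\le 2^{nt/\delta}2^{-nN},\qquad\qquad\mu(t)^2\le C\Lambda t^{\lambda+2}\qquad(t\ge\delta).
\end{equation}
The first bound holds because $G_l\ge l+1$. If $l=0$, the second follows from $\delta^{2n-2-\lambda}\le\Lambda$. If $l\ge1$, then $t\ge\delta G_{l-1}\ge c2^{l-N}\gamma_{l-1}$, so
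\[
\mu(t)^2t^{-\lambda-2}\le C\,2^{(l-N)(2n-2-\lambda)}\gamma_{l-1}^{-\lambda-2}.
\]
In the three cases defining $\Lambda$, bound $\gamma_{l-1}$ from below by $(N-l+1)^{-2}$, $N^{-1}$ and $l^{-2}$, respectively. This proves \eqref{mu}.

\emph{Step 2. The insulation.}
Let $\Gamma=\Pi+[-\delta,\delta]^n$, and apply Lemma \ref{wall} to $O=\mathcal Q\setminus\Gamma$. As $\Gamma$ is a union of cubes of the grid $\delta\mathbb Z^n$, we have $|\{0<d<t\}|\le Ct/\delta$.

Let $t\le\delta$. A point with $\varrho<t$ and $d\ge\sqrt{t\delta}$ lies in $B_t(q)$ for some $q\in S$ with $d(q)\ge\sqrt{t\delta}/2$. For such $q$ we have $|B_t(q)|\le C(t/\delta)^{n/2}|B^q|$, and the $B^q$ are disjoint. Thus $|O\cap\{\varrho<t\}|\le C(t/\delta)^{1/2}$, and
\[
I_\ve(Y)\le C(t/\delta)^{1/2}+C(\ve/t^\nu)^{4-p}.
\]
The choice $t=(\delta\ve^{1/\nu})^{1/2}$ proves (a).

\emph{Step 3. The current.}
Put $c_i=\min\{i,L-i\}/L$. Consider the vector measure equal on $e_i$ to $c_i$ times length measure times the unit vector from $V_i$ to $V_{i+1}$. Let $j$ be its convolution with a standard mollifier $\varphi_\delta$ supported in $B_\delta$. The arc $\Pi$ lies on the lines of the grid $\delta\mathbb Z^n$, so it has length at most $C\delta$ in any ball of radius $\delta$. Hence $|j|\le C\delta^{1-n}$. Summation by parts gives
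\begin{equation}\label{h}
h=\frac1L\sum_{i>L/2}\varphi_\delta(\cdot-V_i)-\frac1L\sum_{i\le L/2}\varphi_\delta(\cdot-V_i).
\end{equation}
Since $L\delta^n=(\ell/7)^n$, the bounds on $D^lh$ follow.

\emph{Step 4. The test function.}
Let $D(x)=\delta+\dist(x,\Pi)$, and let $\iota(x)$ be the least index of an edge nearest to $x$. Let $\phi_0(x)\in[0,1]$ be the mean of $\iota/L$ over $B_{D(x)}(x)$. For $x'\in B_{2D(x)}(x)$, the edge $e_{\iota(x')}$ is within $5D(x)$ of $x$. By \eqref{mod}, the oscillation of $\iota/L$ on this ball is at most $\mu(10D(x))$. Since $D$ is $1$-Lipschitz, $\phi_0$ is locally Lipschitz and
\[
|\nabla\phi_0|\le C\mu(10D)/D .
\]
The same oscillation bound and \eqref{mu} give $\phi_0=i/L+O(1/L)$ on $B_\delta(V_i)$. By \eqref{h}, $\int h\phi_0=\frac14+O(1/L)$.

Let $\phi_1$ be $\phi_0$ times a fixed cutoff that is supported in $[-2\ell,2\ell]^n$ and equals $1$ on $[-\frac32\ell,\frac32\ell]^n$. On its support $D\le C(\delta+d)$, and where it varies $d\ge c$. So \eqref{mu} yields
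\begin{equation}\label{grad}
|\nabla\phi_1|\le C\delta^{n-1}\ \text{ if }d\le2\delta,\qquad|\nabla\phi_1|^2\le C\Lambda d^\lambda\ \text{ if }d\ge\delta/2 .
\end{equation}
In each $B^q$, replace $\phi_1$ by $\phi_1(q)+\chi_q(\phi_1-\phi_1(q))$. Here $\chi_q$ is a rescaled cutoff, equal to $0$ on the concentric ball of half the radius and to $1$ near $\partial B^q$. Call the result $\phi$. It equals $\phi_0$ on $\Gamma$, which completes (b).

On $B^q$ we have $|\nabla\phi|\le C\sup_{B^q}|\nabla\phi_1|$, and $d$ varies by a factor less than $2$. So the two bounds in \eqref{grad} hold for $\phi$ on $\{d\le\delta\}$ and $\{d>\delta\}$, respectively. On the first set we bound the weight in (c) by $\ve^{p-2}$. On the second set, $\varrho\asymp d$ wherever $\nabla\phi\ne0$, so the weight is at most $Cd^{-\lambda}$ there. This proves (c).
\end{proof}

\section{Proof of the lower bounds}

We prove a local statement that tolerates other sources outside a ball.

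\begin{Proposition}\label{block}
Let $B\Subset\Omega$ be a ball of radius $R\le\frac12$. There is $c_B>0$ such that, for every sufficiently small $\ve>0$, there is $y_B\in C^1(\overline\Omega)$, vanishing outside $B$, with $\|\Delta_py_B\|_{W^{s,\infty}}\le1$ and the following property. Suppose that $y'\in C^1(\overline\Omega)$ vanishes on $B\cup\partial\Omega$, $\|\Delta_py'\|_{L^\infty}\le1$ and $I_\ve(y')\le c_B$. Then $F=-\Delta_p(y_B+y')$ satisfies
\[
\|y^F_\ve-y^F\|_{L^1(B)}\ge c_B\,\omega_s(\ve).
\]
\end{Proposition}

\begin{proof}
Assume $B=B_R(0)$. We use parameters $\beta\in(0,1)$ and $K\ge1$, to be fixed at the end. The constants $c,C$ do not depend on them, but the required smallness of $\ve$ may.

\emph{Step 1. Choice of scales.}
Choose $N$ so that $\delta_*\le\delta<2\delta_*$, where
\[
\delta_*=\begin{cases}\ve^{(2-p)/(2n-2)},&\lambda<2n-2,\\ \ve^{1/\nu}|\log\ve|^{n/(n-1)},&\lambda=2n-2,\\ K\ve^{1/\nu},&\lambda>2n-2.\end{cases}
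\]
Recall that $\ve^{p-2}=(\ve^{1/\nu})^{-\lambda}$. In each case, for small $\ve$,
\begin{equation}\label{scales}
\delta\ge K\ve^{1/\nu},\qquad\Lambda\le C\ve^{p-2}\delta^{2n-2},\qquad\ve\delta^{1-n}\ge cK^{1-n}\omega_s(\ve).
\end{equation}
Take $\Gamma,j,h,Y,\phi$ from Lemma \ref{channel}, and put
\[
t=\beta\ve^{p-1}\delta^{n-1}.
\]
Then $|tj|\le C\beta\ve^{p-1}$. Since $\ve^{p-1}\le\delta^{s+1}$, we also have $\|th\|_{W^{s,\infty}}\le C\delta^n\to0$.

\emph{Step 2. The singular state.}
Fix a smooth $\vartheta\ge0$ that is positive exactly on $(R/2,R)$, and let $Y_0(x)=\int_{|x|}^\infty\vartheta(r)^{1/(p-1)}dr$. The field $A(\nabla Y_0)$ is smooth. Take $\vartheta$ so small that $\|\Delta_pY_0\|_{W^{s,\infty}}\le\frac12$. Put $w_B=Y+Y_0$, and let $\zeta\in W_0^{1,p}(B)$ solve
\[
-\Delta_p(w_B+\zeta)=-\Delta_pw_B+th\quad\text{in }B .
\]
Testing with $\zeta$ gives
\[
Q_0:=\int_B\big(A(\nabla w_B+\nabla\zeta)-A(\nabla w_B)\big)\cdot\nabla\zeta=t\int h\zeta=\int_\Gamma tj\cdot\nabla\zeta .
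\]
The integrand of $Q_0$ is nonnegative and equals $|\nabla\zeta|^p$ on $\Gamma$. Hence $Q_0\le\|tj\|_{p'}Q_0^{1/p}$. Together with \eqref{mono} and Lemma \ref{known}(a) on $B$, this yields
\begin{equation}\label{sing}
c\|\zeta\|_{H^1(B)}^2\le t\int h\zeta\le C\beta^{p'}\ve^p .
\end{equation}

We cut $\zeta$ off in the annulus $\mathcal A=\{2R/3\le|x|\le3R/4\}$. In a fixed neighbourhood of $\mathcal A$ we have $h=0$, and $w_B=Y_0$ is smooth with nonvanishing gradient. The function $\zeta$ is bounded in $C^{1,\alpha}$, so by \eqref{sing} it tends to $0$ in $C^1$. For small $\ve$ the equation is therefore uniformly elliptic near $\mathcal A$, and Schauder theory bounds $\zeta$ there in every $C^l$. Moreover,
\[
\Div\Big[\Big(\int_0^1DA(\nabla Y_0+r\nabla\zeta)\,dr\Big)\nabla\zeta\Big]=0\quad\text{near }\mathcal A .
\]
Interior estimates for this linear equation give $\|\zeta\|_{C^{s+2}(\mathcal A)}\le C\|\zeta\|_{L^2(B)}$.

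Fix $\chi\in C_c^\infty(B_{3R/4})$ equal to $1$ near $\overline B_{2R/3}$, and define $y_B=w_B+\chi\zeta$. Then
\begin{equation}\label{yB}
-\Delta_py_B=-\Delta_pw_B+th+F_1,\qquad\operatorname{supp}F_1\subset\mathcal A,\qquad\|F_1\|_{C^s}^2\le C\beta^{p'}\ve^p .
\end{equation}
The functions $\Delta_pY$ and $\Delta_pY_0$ have disjoint supports. So $\|\Delta_py_B\|_{W^{s,\infty}}\le1$ for small $\ve$.

\emph{Step 3. The regularized state.}
Let $y'$ be as in the statement, and put $w=w_B+y'$. At each point, either $\nabla y'=0$ or $\nabla w_B=\nabla y_B=0$. Hence $y^F=y_B+y'$ and $F=-\Delta_pw+th+F_1$. By Lemma \ref{channel}(a) and \eqref{scales},
\begin{equation}\label{I}
I:=I_\ve(w)\le CK^{-1/4}+I_\ve(Y_0)+I_\ve(y').
\end{equation}
Let $Z=y_\ve^F-w$. Evaluate the quantities $M,T,P,E$ of Section 3 at the pair $(\nabla w,\nabla Z)$, and put $Q=\int_\Omega P$. For $\varphi\in H_0^1(\Omega)$,
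\begin{equation}\label{weak}
\int T\cdot\nabla\varphi=\int E\cdot\nabla\varphi+t\int h\varphi+\int F_1\varphi .
\end{equation}
First take $\varphi=\phi$, whose support misses $\mathcal A$. By \eqref{mono}, \eqref{res}, Lemma \ref{channel} and \eqref{scales},
\[
\frac{t^2}{25}\le\int M^{2-p}|T-E|^2\int M^{p-2}|\nabla\phi|^2\le C(Q+\ve^pI)\,\ve^{p-2}\delta^{2n-2}.
\]
By the definition of $t$, this means
\begin{equation}\label{Q}
Q\ge(c\beta^2-I)\ve^p .
\end{equation}
Next take $\varphi=Z$ in \eqref{weak}. By \eqref{mono} and Lemma \ref{known}(a), $\|Z\|_2^2\le CQ$. So \eqref{young} and \eqref{yB} give
\[
t\int hZ\ge\tfrac12Q-C\ve^pI-C\beta^{p'}\ve^p .
\]
On the support of $h$ we have $y_\ve^F-y^F=Z-\zeta$. Combining the last inequality with \eqref{Q} and \eqref{sing}, we obtain
\[
t\int h\,(y^F_\ve-y^F)\ge(c\beta^2-C\beta^{p'}-CI)\,\ve^p .
\]
Since $p'>2$, we can fix $\beta$ with $C\beta^{p'}\le c\beta^2/4$. By \eqref{I}, we can then take $K$ large and $c_B$ small so that $CI\le c\beta^2/4$ for all small $\ve$. As $|h|\le C$,
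\[
\|y_\ve^F-y^F\|_{L^1(B)}\ge c\beta^2\ve^p/t=c\beta\,\ve\delta^{1-n}.
\]
The claim follows from \eqref{scales}, after decreasing $c_B$ if necessary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
For (i), take $y'=0$ in Proposition \ref{block}.

For (ii), choose inductively balls $B^{(k)}$ of radius at most $\frac12$, with disjoint closures, in a fixed compact subset of $\Omega$. Write $c_k=c_{B^{(k)}}$, and require $|B^{(k)}|\le2^{-k}\min_{l<k}c_l$ for $k\ge2$. Suppose $y_1,\dots,y_{k-1}$ have been chosen. Take $m_k>m_{k-1}$ so large that Proposition \ref{block} applies to $B^{(k)}$ and $\ve_{m_k}$, and that
\[
\eta_{m_k}\le c_k/k,\qquad I_{\ve_{m_k}}(y_1+\dots+y_{k-1})\le c_k/2 .
\]
Let $y_k$ be the function given by the proposition.

The supports are disjoint, so $F=-\sum_k\Delta_py_k$ has $\|F\|_{W^{s,\infty}}\le1$. By Lemma \ref{known}(a), $\sum_ky_k$ converges in $C^1(\overline\Omega)$ to $y^F$. For $y'=y^F-y_k$ we have
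\[
I_{\ve_{m_k}}(y')\le c_k/2+\sum_{l>k}|B^{(l)}|\le c_k .
\]
Hence $\|y^F_{\ve_{m_k}}-y^F\|_{L^1}\ge c_k\,\omega_s(\ve_{m_k})\ge k\,\eta_{m_k}\omega_s(\ve_{m_k})$.
\end{proof}

\section{Application to the control problem}

\begin{proof}[Proof of Theorem \ref{control}]
(i) Let $\bar F=f(\bar y)+\bar u$, so that $\bar y=y^{\bar F}$. By Theorem \ref{upper}, $\|y_{\ve_m}^{\bar F}-\bar y\|_2=o(\ve_m^{\theta^*})$. The states are uniformly bounded and $f\in C^1$, so
\[
m\|f(\bar y)-f(y_{\ve_m}^{\bar F})\|_2^2\to0 .
\]
By \cite[Proposition 5.1]{LL}, $(\bar v_{\tau,m},\bar u_{\tau,m})\to(f(\bar y),\bar u)$ in $L^2\times L^2$. Consistency follows.

The remaining argument is that of \cite[Section 5]{LL}. Let $(v_m,u_m)$ minimize $J_m$, with state $y_m$. Any subsequence has a further subsequence along which $(v_m,u_m)\rightharpoonup(\tilde v,\tilde u)$ in $L^2\times L^2$ and $y_m\to\tilde y=y^{\tilde v+\tilde u}$ in $C^1(\overline\Omega)$. By consistency, $m\|v_m-f(y_m)\|_2^2$ is bounded. Thus $\tilde v=f(\tilde y)$, and $(\tilde y,\tilde u)$ is admissible for (P). The convexity of $g$ gives
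\[
J(\tilde y,\tilde u)+\tau\limsup\big(\|v_m-f(\bar y)\|_2^2+\|u_m-\bar u\|_2^2\big)\le J(\bar y,\bar u)\le J(\tilde y,\tilde u).
\]
So the controls converge strongly and $\tilde y=\bar y$. Since $2\theta^*\ge p>1$, the choice $\ve_m=1/m$ is covered.

(ii) Pass to a subsequence along which $\eta_m=(m\ve_m^{2\theta})^{-1/2}\to0$. Take $F$ from Theorem \ref{lower}(ii) with $s=0$, so that $m\|y^F_{\ve_m}-y^F\|_2^2$ is unbounded. Set
\[
U=[-3,3],\quad f(y)=-\arctan y,\quad f^0=0,\quad\bar u=F-f(y^F),\quad g(x,u)=|u-\bar u(x)|^2 .
\]
Then $(y^F,\bar u)$ is optimal. Since $|f'|$ is bounded below on bounded sets,
\[
J_m(f(\bar y),\bar u)\ge c\,m\|y_{\ve_m}^F-y^F\|_2^2 .
\]

(iii) Let $f=0$ and $\sigma=0$. By Theorem \ref{upper}, $\inf J_m\le J_m(0,\bar u)\le J(\bar y,\bar u)+C\ve_m^{\theta^*}$. By \eqref{mono} and Lemma \ref{known}(a), $\|y^{v+u}-y^u\|_2\le C\|v\|_2$ on $\mathcal V\times\mathcal U$. Hence
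\[
J_m(v,u)\ge J(y^u,u)-C\ve_m^{\theta^*}-C\|v\|_2+m\|v\|_2^2\ge J(\bar y,\bar u)-C(\ve_m^{\theta^*}+m^{-1}).
\]

For the example, take $F$ from Theorem \ref{lower}(ii) with $s=0$. The uniform boundedness principle on $L^\infty(\Omega)$, followed by a change of sign if needed, gives a bounded function $h_0$ with
\begin{equation}\label{ubp}
\int_\Omega h_0\,(y^F_{\ve_m}-y^F)\,dx\le-\eta_m\ve_m^\theta\quad\text{for infinitely many }m.
\end{equation}
Let $U=[-1,1]$. We claim that $\|y^u-y^F\|_1\le C\|u-F\|_1$ for $u\in\mathcal U$. Indeed, test the difference of the two equations with the truncation of $y^u-y^F$ at height $k$. By \eqref{mono}, the squared $H_0^1$ norm of this truncation is at most $Ck\|u-F\|_1$. Sobolev's inequality with an exponent $r>2$ gives
\[
|\{|y^u-y^F|>k\}|\le\min\big\{|\Omega|,\ C(\|u-F\|_1/k)^{r/2}\big\},
\]
and the claim follows by integration in $k$.

Now set $f^0(x,y)=h_0(x)y$ and $g(x,u)=K|u-F(x)|$. For large $K$, the claim shows that $(y^F,F)$ is the unique optimal pair of (P). Finally,
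\[
\inf J_m\le J_m(0,F)=J(y^F,F)+\int_\Omega h_0\,(y_{\ve_m}^F-y^F)\,dx,
\]
and \eqref{ubp} completes the proof.
\end{proof}

\end{document}
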